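# Signed Model Averaging for Generalized Linear Models without Complete Cases: Recovery and Sharp Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model averaging for fragmentary data is known to perform asymptotically as well as the best weights. We ask how close the best weights come to the full-data model when no subject is complete. Data sources are missing completely at random, any $m$ of them are observed together in some pattern, and all models may be misspecified.

If the risk is uniformly strongly convex and analytic, explicit signed weights recover the full-data coefficients from the large-sample limits of the candidate fits. The error is geometric in $m$, whatever the numbers of sources and covariates.

For linear models, and for logistic and Poisson models with normal covariates, we find the exact rate in terms of the condition number $\kappa$ of the covariates. With maximum likelihood candidates, the worst-case relative loss over distributions and designs is $\eta^{2m}$ up to a power of $m$. Here $\eta$ is an explicit elliptic modulus with $\log(1/\eta^2)\sim16e^{-\pi^2\sqrt\kappa/4}$ as $\kappa\to\infty$. With ridge candidates, the worst-case loss is given exactly by a Chebyshev polynomial for every design, and the exponent improves to about $4/\sqrt\kappa$. Nonnegative weights leave a loss that does not vanish when there are many sources.

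For random patterns and consistent candidate fits, the convexity and analyticity condition also gives an estimator with a polynomial rate.

## 1. Introduction

Medical studies often collect several sources of data, such as imaging, fluid biomarkers and genotypes, and each subject supplies only some of them. A regression on a few sources can then use many subjects, while a regression on all of them can use very few. As sources are added, the complete cases disappear. Yet the regression on all sources is the one we want for a new, fully examined patient.

Model averaging responds by fitting one candidate model per response pattern and combining the fits. Fang et al. (2019) develop this approach for linear models. Yuan, Wu and Fang (2022), the starting point of this paper, develop it for generalized linear models under the Kullback–Leibler (KL) loss. Both choose the weights on the complete cases. Like Hansen (2007), Ando and Li (2014, 2017) and Zhang et al. (2016), they prove that the chosen weights are asymptotically as good as the best weights. This leaves open how good the best weights are, and the question becomes decisive when the full model cannot be fitted.

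Related work addresses other comparisons. Peng and Yang (2022) and Cui and Yang (2026) compare the best average with the best single candidate. Equal-weight averages of subset regressions act as shrinkage estimators (Elliott et al., 2013; LeJeune et al., 2020). Kundu et al. (2019) recover a full model from sub-model coefficients, but use a reference sample containing all covariates. Risebrow and Berrett (2026), Choudhury et al. (2026) and Kou et al. (2027) learn full-data linear models, correctly specified logistic models and halfspaces, respectively, from incomplete records. They work with individual records rather than fitted candidates. To our knowledge, it has not been determined whether, or how fast, an average of small fits can approach the full fit uniformly in the dimension.

In this paper we answer this question in terms of the overlap order $m$, the largest number such that any $m$ sources occur together in some pattern. We first construct signed weights that use no data. Under a strong convexity and analyticity condition, their error is geometric in $m$ and free of the dimension. We then determine the exact exponential rate for linear models, and for generalized linear models with normal covariates. In the worst case, weights chosen with full knowledge of the distribution improve on our bound by at most a power of $m$. The overlap that maximum likelihood candidates need is exponential in $\sqrt\kappa$, while the overlap that ridge candidates need is proportional to $\sqrt\kappa$.

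Several ingredients are borrowed.

- Adding contamination and extrapolating is the idea of SIMEX (Cook and Stefanski, 1994). Genans and Scornet (2026) apply it to missingness in stochastic gradients.
- Signed combinations of projections appear in the sparse grid combination technique (Hegland et al., 2007).
- Continuing a Taylor series by a change of variable is classical and is used systematically by Barvinok (2016).
- Our duality argument for stable weights follows work on population recovery (Polyanskiy et al., 2017).
- The lower bound for ridge candidates adapts the worst case of the conjugate gradient method (Greenbaum, 1979).

Section 2 describes the method and Section 3 states the theory. Section 4 gives a numerical example and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. The Proposed Method

Let $Y$ be the response and $X\in\mathbb R^p$ the covariate vector. The covariates are divided into sources $0,1,\dots,J$ of arbitrary dimensions. Source 0 contains the intercept and is always available. Write $D=\{1,\dots,J\}$, and let $\Delta_1,\dots,\Delta_K\subseteq D$ be the response patterns, which together we call the *design*. The pattern of a subject is independent of $(X,Y)$.

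A set $A\subseteq D$ is *available* if $A\subseteq\Delta_k$ for some $k$. The *overlap order* $m$ is the largest integer such that every set of $m$ sources is available. There is no complete pattern exactly when $m<J$. Except in Theorem 3.6, we assume $1\le m<J$.

The working model has density $\exp[\{y\theta-b(\theta)\}/\phi+c(y,\phi)]$ with $\theta=X^T\beta$ and $b''>0$. Define
$$L(\beta)=E\{b(X^T\beta)-YX^T\beta\}.$$
We assume that $X$ and $Y$ have finite second moments, that $E(XX^T)$ is nonsingular, and that $L$ has a minimizer $\beta^*$. The model need not be correct. The excess KL loss per subject is
$$\mathrm{KL}(\beta)=2\phi^{-1}\{L(\beta)-L(\beta^*)\}.$$

For $A\subseteq D$, let $\beta_A$ minimize $L$ over vectors supported on the sources in $A\cup\{0\}$, so that $\beta_D=\beta^*$. If $A$ is available, let $\hat\beta_A$ be the maximum likelihood fit on the subjects who have those sources. Under the usual regularity conditions it converges to $\beta_A$ (White, 1982).

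The method rests on the polynomial
$$g(t)=\sum_{A\subseteq D}t^{|A|}(1-t)^{J-|A|}\beta_A. \tag{1}$$
This is the mean fit when each source is kept independently with probability $t$. We want $g(1)=\beta^*$. The derivatives of $g$ at zero up to order $m$ involve only sets with $|A|\le m$, and all these sets are available. We therefore continue $g$ analytically from 0 to 1.

For $0<r<1$, let
$$\Omega_r=\{(2-\zeta-\zeta^{-1})/4:\ r<|\zeta|<1/r\},$$
which is the interior of an ellipse with foci 0 and 1. The function
$$\psi_r(t)=4rt\prod_{l\ge1}\left\{\frac{(1-r^{4l})^2+4r^{4l}t}{(1-r^{4l-2})^2+4r^{4l-2}t}\right\}^2 \tag{2}$$
maps $\Omega_r$ conformally onto the unit disc (Lemma A.1). Put
$$\eta(r)=\psi_r(1)=4r\prod_{l\ge1}\left(\frac{1+r^{4l}}{1+r^{4l-2}}\right)^4\in(0,1). \tag{3}$$
Let $a_j$ be the value at $\eta(r)$ of the degree-$m$ Taylor polynomial at zero of $\{\psi_r^{-1}(\cdot)\}^j$. The proposed estimator is $\sum_{|A|\le m}w_A\hat\beta_A$, where
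$$w_A=\sum_{j=|A|}^m(-1)^{j-|A|}\binom{J-|A|}{j-|A|}a_j. \tag{4}$$
Expanding (1) shows that its large-sample limit is
$$\beta(w)=\sum_{|A|\le m}w_A\beta_A=\sum_{j=0}^m a_j\frac{g^{(j)}(0)}{j!}. \tag{5}$$

**Remark 1:** The weights depend only on $|A|$, $J$, $m$ and the tuning parameter $r$. They sum to one, as we see by applying (5) to a constant family, but they may be negative. No validation sample is needed, and the data holders only have to report coefficients.

**Remark 2:** We allow every subset of a pattern to be a candidate. Yuan, Wu and Fang (2022) use only the patterns themselves, so all our lower bounds also apply to their list of candidates.

## 3. Recovery and Optimality

We use one of the following conditions at a time. Let $\Sigma$ be the covariance matrix of the nonconstant covariates.

**(C1):** On $\mathcal K=\{\beta:L(\beta)\le L(\beta_\emptyset)\}$ we have $\|\beta\|\le C_0$ and $\nabla^2L(\beta)\succeq C_0^{-1}I$. Moreover, $L$ has a holomorphic extension, bounded by $C_0$, to the points of $\mathbb C^p$ within Euclidean distance $1/C_0$ of $\mathcal K$.

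**(C2):** The eigenvalues of $\Sigma$ lie in $[1,\kappa]$, where $\kappa>1$, and $\mathrm{Var}(X^T\beta^*)>0$. Either the model is linear, with $b(\theta)=\theta^2/2$, or the covariates are jointly normal and $b''(\theta)\le Ce^{C|\theta|}$ on $\mathbb R$ for some $C$.

The second case of (C2) includes logistic and Poisson regression. The next result shows that (C1) holds in standard models with a constant free of the dimension.

**Proposition 3.1.** *Suppose that $E(XX^T)\succeq C_1^{-1}I$, $EY^2\le C_1$, $\|\beta^*\|\le C_1$, and $E\exp\{(u^TX)^2/C_1\}\le2$ for all unit vectors $u$. Then (C1) holds, with $C_0$ depending only on $C_1$, for:*

*(a) linear and Poisson regression;*

*(b) logistic regression, provided that the nonconstant covariates are the sum of a random vector and an independent $N(0,C_1^{-1}I)$ vector, and that $L(\beta_\emptyset)$ is at least $1/C_1$ below the risk of the best intercept-only model.*

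Our first theorem says that the full model can be recovered.

**Theorem 3.2.** *Under (C1) there is $\rho_0<1$, depending only on $C_0$, such that for every $r\in(\rho_0,1)$ the weights (4) satisfy*
$$\|\beta(w)-\beta^*\|\le C\eta(r)^m.$$
*Also $\mathrm{KL}\{\beta(w)\}\le C\phi^{-1}\eta(r)^{2m}$ when $m\ge C$. The constant $C$ depends only on $C_0$ and $r$, and not on $J$, $K$ or $p$.*

Under (C2) we can identify the best possible rate. We use the relative loss
$$R(\beta)=\frac{\mathrm{Var}\{X^T(\beta-\beta^*)\}}{\mathrm{Var}(X^T\beta^*)}.$$
In the linear model, once the intercept is set to match the mean of $Y$, this is $\mathrm{KL}(\beta)$ divided by the excess KL loss of the intercept-only model. For a given design and a given $b$, define
$$\mathcal E_{\rm ML}=\sup_P\ \inf_w\ R\Big(\sum_{A\text{ available}}w_A\beta_A\Big).$$
The supremum runs over all distributions satisfying (C2), with sources of any dimensions. The infimum runs over all real weights, which may depend on $P$. Write
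$$c=\frac{\kappa+1}{\kappa-1},\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \eta=\eta(\rho).$$

**Theorem 3.3.** *There is a constant $C$, depending only on $\kappa$, with the following properties.*

*(a) Every design of overlap order $m$ satisfies*
$$\mathcal E_{\rm ML}\le Cm^2\eta^{2m}.$$
*In the linear model, the weights (4) with $r=\rho+(1-\rho)/(m+1)$ achieve this bound for every $P$ satisfying (C2).*

*(b) If the patterns are all the $m$-element subsets of $J\ge Cm^2$ sources, then*
$$\mathcal E_{\rm ML}\ge C^{-1}m^{-9}\eta^{2m}.$$

Penalized candidates change the answer. Let $\beta_{A,\lambda}$ be defined like $\beta_A$, after adding to $L$ the squared norm of the slopes times $\lambda/2$. Define $\mathcal E_{\rm ridge}$ like $\mathcal E_{\rm ML}$, using all finite linear combinations of the $\beta_{A,\lambda}$ with $A$ available and $\lambda\ge0$. Let $T_m$ be the Chebyshev polynomial of degree $m$.

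**Theorem 3.4.** *Every design of overlap order $m$ satisfies*
$$\mathcal E_{\rm ridge}=T_m(c)^{-2}=\left(\frac{2\rho^m}{1+\rho^{2m}}\right)^2.$$
*In the linear model this value is approached by weights that do not depend on $P$. Moreover, any function of the available vectors $\beta_{A,\lambda}$, linear or not, has worst-case relative loss at least $T_m(c)^{-2}$ under (C2).*

The product (3) at $r=\rho$ is Jacobi's elliptic modulus with nome $\rho^2$. Its complementary nome is $q'=\exp(\pi^2/\log\rho^2)$, and $1-\eta^2\sim16q'$ as $q'\to0$ (Olver et al., 2010, Chapters 20 and 22). Hence, as $\kappa\to\infty$,
$$\log(1/\eta^2)\sim16e^{-\pi^2\sqrt\kappa/4},\qquad \log(1/\rho^2)\sim4/\sqrt\kappa.$$
So for large $\kappa$, the overlap needed to guarantee a relative loss $\varepsilon\to0$ is about

- $\frac1{16}e^{\pi^2\sqrt\kappa/4}\log(1/\varepsilon)$ with maximum likelihood candidates;
- $\frac14\sqrt\kappa\log(1/\varepsilon)$ with ridge candidates.

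Negative weights are essential to both results.

**Proposition 3.5.** *Consider the linear model under (C2), with all $m$-element subsets as patterns and with ridge candidates allowed. For weights in the simplex, the worst-case relative loss is at least $(1-m/J)^2$. For nonnegative weights, its lower limit as $J\to\infty$ is at least $c^{-2}$, for every fixed $m$.*

These results concern the limits of the fits. The weights (4) grow with $J$ and amplify sampling error. When each pattern contains a fixed fraction of the sources, a second construction controls this effect and needs only one fit per pattern, in addition to $\hat\beta_\emptyset$.

Suppose that the patterns are drawn independently of one another and of the data, and that each contains each source independently with probability $\alpha\in(0,1)$. Fix $r\in(\rho_0,1)$. Let $\omega\in(0,1)$ be the harmonic measure of $[0,\alpha]$ at the point 1 in $\Omega_r\setminus[0,\alpha]$. For $0<\epsilon<1$, Section A.7 gives a real signed measure $\mu$ on $[0,\alpha]$ such that
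$$\|\mu\|\le\epsilon^{\omega-1},\qquad \Big|f(1)-\int f\,d\mu\Big|\le\epsilon^\omega\sup_{\Omega_r}|f| \tag{6}$$
for all bounded holomorphic $f$ on $\Omega_r$ that are real on $[0,1]$. Here $\|\mu\|$ is the total variation.

Draw $t_1,\dots,t_K$ independently from $|\mu|/\|\mu\|$, and let $\sigma_k$ be the sign of $\mu$ at $t_k$. Form $A_k$ by keeping each source of $\Delta_k$ independently with probability $t_k/\alpha$. Set
$$\tilde\beta=\hat\beta_\emptyset+\frac{\|\mu\|}{K}\sum_{k=1}^K\sigma_k(\hat\beta_{A_k}-\hat\beta_\emptyset).$$

**Theorem 3.6.** *Assume (C1), with $C_0$, $r$, $\alpha$ and $\phi$ fixed, while $J$ and $p$ vary arbitrarily with the sample size $n$. Suppose that $K\to\infty$ and that, for some $\delta_n\to0$,*
$$\max_{A\in\{\emptyset,A_1,\dots,A_K\}}\|\hat\beta_A-\beta_A\|=O_p(\delta_n).$$
*With $\epsilon=K^{-1/2}+\delta_n$, we have*
$$\|\tilde\beta-\beta^*\|=O_p(\epsilon^\omega),\qquad \mathrm{KL}(\tilde\beta)=O_p(\epsilon^{2\omega}).$$

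The probability that some pattern is complete is at most $K\alpha^J$. Thus, when $J/\log K\to\infty$, the estimator is consistent for the full-data coefficients although, with probability tending to one, no subject is complete.

## 4. A Numerical Example

Table 1 gives the asymptotic factor by which one more unit of overlap multiplies the worst-case loss. The two kinds of candidates differ greatly even at moderate condition numbers.

**Table 1.** Exponential rates in Theorems 3.3 and 3.4.

| $\kappa$ | 2 | 4 | 9 | 25 |
|---|---|---|---|---|
| Maximum likelihood, $\eta^2$ | 0.376 | 0.836 | 0.987 | 0.99992 |
| Ridge, $\rho^2$ | 0.029 | 0.111 | 0.250 | 0.444 |

Consider also the Alzheimer disease design in Table 2 of Yuan, Wu and Fang (2022), with the complete pattern removed. Every pair of its four sources is available, but the triple {CSF, MRI, GENE} is not, so $m=2$. For a linear model with $\kappa=4$, Theorem 3.4 gives a worst-case relative loss of exactly $(9/41)^2\approx4.8\%$. Simplex weights lose at least $1/9\approx11.1\%$ when those three sources are independent and carry the signal equally.

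## 5. Concluding Remarks

Under the stated conditions, model averaging can approach the full generalized linear model without complete cases. What governs the error is the overlap order rather than the dimension. Negative weights are necessary when there are many sources, and ridge candidates reduce the required overlap exponentially in $\sqrt\kappa$.

Several questions remain. First, the exact rates are proved under (C2). Under (C1) we do not claim that $\eta(r)$ or $\omega$ is optimal. Second, the lower bound in Theorem 3.3 uses sources of large dimension. Some such requirement is unavoidable, since with scalar sources the marginal fits typically span all slope vectors. Third, logistic regression with arbitrary covariates is not covered. Finally, we assume that the sources are missing completely at random. Otherwise the candidates describe different populations, and further assumptions would be needed to link them.

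## Appendix

The constant $C$ may change from line to line and never depends on $m$, $J$, $K$ or $p$. For $A\subseteq D$, let $Z_A$ be the coordinate projection onto the sources in $A\cup\{0\}$. A function of $A$ has *degree at most $l$* if it is a polynomial of degree at most $l$ in the indicators $1\{j\in A\}$. In particular, $Z_A$ has degree one.

We use two classical results of Bernstein (Trefethen, 2013, Chapter 8).

- **(B1)** A polynomial of degree $l$ that is bounded by 1 on $[0,1]$ is bounded by $r^{-l}$ on $\Omega_r$.
- **(B2)** A holomorphic function bounded by 1 on $\Omega_r$ is uniformly within $2r^l/(1-r)$, on $[0,1]$, of a polynomial of degree less than $l$.

Applying linear functionals extends (B1) to vector-valued polynomials.

### A.1. Two lemmas on extrapolation

**Lemma A.1.** *The map $\psi_r$ is conformal from $\Omega_r$ onto the unit disc. If $f$ is vector-valued and holomorphic on $\Omega_r$ with $\|f\|\le M$, then for every $m\ge0$,*
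$$\Big\|f(1)-\sum_{j=0}^ma_j\frac{f^{(j)}(0)}{j!}\Big\|\le\frac{M\eta(r)^{m+1}}{1-\eta(r)}.$$

*Proof.* With $4t=2-\zeta-\zeta^{-1}$, we have $(1-a)^2+4at=(1-a\zeta)(1-a/\zeta)$. So $\psi_r$ is holomorphic near the closure of $\Omega_r$, and its only zero there is a simple zero at 0.

On $|\zeta|=1/r$ we have $|1-a\zeta|=|1-ar^{-2}/\zeta|$ for real $a$. The modulus of the product in (2) therefore telescopes to $|1-r^2\zeta|^{-2}=|1-1/\zeta|^{-2}$. Also $|4rt|=|1-1/\zeta|^2$. Thus $|\psi_r|=1$ on the boundary, and the argument principle gives the first claim.

By Cauchy's inequality, the Taylor coefficients of $f\circ\psi_r^{-1}$ have norm at most $M$. Truncating this series at degree $m$ and evaluating at $\eta(r)$ gives the stated error. Since $\psi_r^{-1}(0)=0$, the truncated value is $\sum_{j\le m}a_jf^{(j)}(0)/j!$. ∎

**Lemma A.2.** *Suppose that for each $l\ge0$ there is a function $P_l$ of degree at most $l$ with $\|\beta_A-P_l(A)\|\le M\rho_0^l$ for all $A\subseteq D$. Then, for $r\in(\rho_0,1)$,*
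$$\sup_{\Omega_r}\|g-P_0\|\le\frac{2M}{r-\rho_0},\qquad \|\beta(w)-\beta^*\|\le\frac{2M\eta(r)^{m+1}}{(r-\rho_0)\{1-\eta(r)\}}.$$

*Proof.* Define $g_l$ by (1) with $P_l(A)$ in place of $\beta_A$. A product of $i$ distinct indicators has mean $t^i$, so $g_l$ has degree at most $l$ in $t$. On $[0,1]$ we have $\|g-g_l\|\le M\rho_0^l$.

By (B1), $\|g_{l+1}-g_l\|\le2M\rho_0^lr^{-l-1}$ on $\Omega_r$. The sum of these differences converges uniformly on $\Omega_r$. It equals $g-P_0$ on $[0,1]$, and hence on all of $\Omega_r$. This gives the first bound. The second follows from Lemma A.1 applied to $g-P_0$, together with (5) and $a_0=1$. ∎

### A.2. Proof of Proposition 3.1

In all three models, $e^{-|\theta|}/4\le b''(\theta)\le e^{|\theta|}$. For a unit vector $u$, the Cauchy–Schwarz inequality gives
$$\{E(u^TX)^2\}^2\le u^T\nabla^2L(\beta)u\cdot4E\{e^{|X^T\beta|}(u^TX)^2\}.$$
So on every fixed ball the eigenvalues of $\nabla^2L$ lie between two positive constants. Convexity then gives $L(\beta)-L(\beta^*)\ge\|\beta-\beta^*\|/C$ whenever $\|\beta-\beta^*\|\ge1$. Since $L(\beta_\emptyset)\le L(0)\le L(\beta^*)+C$, the set $\mathcal K$ is bounded.

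The linear term of $L$ is entire and $\|E(YX)\|\le C$. It remains to extend $Eb(X^T\beta)$. In case (a), $b$ is entire with $|b(z)|\le e^{|z|}$. Hence $Eb(X^T\beta)$ is entire and bounded on complex balls.

In case (b), write the nonconstant covariates as $X'+N$, where $N$ is the normal component, and write $\beta=(\beta_0,\beta_s)$. By Jensen's inequality, $(1,X')$ satisfies the same sub-Gaussian bound as $X$. Since $L$ is Lipschitz, the assumption on $L(\beta_\emptyset)$ implies $\|\beta_s\|\ge1/C$ on $\mathcal K$. We have $Eb(X^T\beta)=Eb_v(\beta_0+\beta_s^TX')$, where $v=\beta_s^T\beta_s/C_1$ and
$$b_v(z)=(2\pi v)^{-1/2}\int_{\mathbb R}b(u)e^{-(u-z)^2/(2v)}\,du.$$
This function is holomorphic for $\mathrm{Re}\,v>0$ and $z\in\mathbb C$.

If $\beta$ is within a small complex distance $\delta$ of $\mathcal K$, then $v$ is within $C\delta$ of a fixed compact subinterval of $(0,\infty)$. Using $0\le b(u)\le1+|u|$, we obtain
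$$|b_v(z)|\le C(1+|z|)e^{C(\mathrm{Im}\,z)^2}.$$
At $z=\beta_0+\beta_s^TX'$, the right side has bounded second moment when $\delta$ is small, because $\|\mathrm{Im}\,\beta\|\le\delta$. The expectation is therefore holomorphic and bounded. ∎

### A.3. Proof of Theorem 3.2

We verify the hypothesis of Lemma A.2. We may assume $C_0\ge1$. For $s\in[0,1]$, let $\beta_A(s)$ minimize
$$sL(\beta)+(1-s)\|\beta-\beta_\emptyset\|^2/2$$
over the range of $Z_A$. Comparison with $\beta_\emptyset$ shows that $\beta_A(s)\in\mathcal K$. The path runs from $\beta_\emptyset$ to $\beta_A$ and solves
$$\Phi(s,\beta):=(1-s)(\beta-\beta_\emptyset)+sZ_A\nabla L(\beta)=0.$$

*Step 1: the path is uniformly analytic.* By Cauchy's inequality, the first three derivatives of $L$ have operator norm at most $C$ within distance $1/(2C_0)$ of $\mathcal K$. Fix $s_0\in[0,1]$, and put $\beta^0=\beta_A(s_0)$ and $H=\partial_\beta\Phi(s_0,\beta^0)$. On the range of $Z_A$ we have $\|H^{-1}\|\le C_0$.

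Consider the map $\beta\mapsto\beta-H^{-1}\Phi(s,\beta)$ on the complexification of that range. Its derivative has norm at most $C(|s-s_0|+\|\beta-\beta^0\|)$, and it moves $\beta^0$ by at most $C|s-s_0|$. So there are $\delta_1,\delta_2>0$, depending only on $C_0$, such that it is a contraction of the ball $\|\beta-\beta^0\|\le\delta_1$ whenever $|s-s_0|<\delta_2$.

The fixed point is a uniform limit of holomorphic iterates, so it is holomorphic in $s$. It is real for real $s$, and for $s\in[0,1]$ it equals $\beta_A(s)$ by strict convexity. These local extensions agree on their overlaps by the identity theorem. Hence $\beta_A(s)$ is holomorphic and bounded by $C$ on some $\Omega_{r_0}$, where $r_0<1$ depends only on $C_0$.

*Step 2: the Taylor coefficients have low degree.* The function $v(s)=\beta_A(s)-\beta_\emptyset=\sum_{l\ge1}v_l(A)s^l$ satisfies
$$v=sZ_A\{v-\nabla L(\beta_\emptyset+v)\}.$$
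Thus $v_l(A)$ is $Z_A$ times a sum of multilinear expressions in $v_{l_1}(A),\dots,v_{l_i}(A)$ with $l_1+\dots+l_i=l-1$. The multilinear maps do not depend on $A$. By induction, $v_l$ has degree at most $l$.

*Step 3: conclusion.* Apply Lemma A.1 to $s\mapsto\beta_A(s)$, with $r_0$ in place of $r$ and $l$ in place of $m$. This gives a function $P_l$ of degree at most $l$ with $\|\beta_A-P_l(A)\|\le C\eta(r_0)^l$ for all $A$. Lemma A.2 with $\rho_0=\eta(r_0)$ proves the first claim. The KL bound follows because $\nabla L(\beta^*)=0$ and $\nabla^2L$ is bounded near $\beta^*$. ∎

### A.4. Proof of Theorem 3.3

In Sections A.4 to A.6 we identify a coefficient vector with its slopes, since $R$ ignores the intercept. Write $\|\beta\|_\Sigma^2=\beta^T\Sigma\beta$, and let $\gamma$ be the covariance of the nonconstant covariates with $Y$.

**Reduction to least squares.** In the linear model, $\beta_{A,\lambda}$ is $(\Sigma_{AA}+\lambda I)^{-1}\gamma_A$ padded with zeros, where the subscript $A$ includes the nonconstant covariates of source 0. With normal covariates and general $b$, the score equations and Stein's identity give
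$$\beta_{A,\lambda}=h^{-1}\{\Sigma_{AA}+(\lambda/h)I\}^{-1}\gamma_A,$$
where $h>0$ is the mean of $b''$ at the fitted linear predictor.

For fixed $A$, the fit is continuous in $\lambda$ and stays in a compact sublevel set of $L$. So $h$ is continuous and bounded away from 0 and $\infty$, and $\lambda/h$ takes every value in $[0,\infty)$. The candidates therefore span the same spaces as their least squares counterparts, and $\beta^*$ is a positive multiple of $\Sigma^{-1}\gamma$.

Conversely, every pair $(\Sigma,\gamma)$ with $\gamma\ne0$ arises, up to the scale of $\gamma$, from normal covariates and a correctly specified model with slopes $\Sigma^{-1}\gamma$. Hence $\mathcal E_{\rm ML}$ and $\mathcal E_{\rm ridge}$ have the same values as in the linear model, which we now assume.

**Proof of (a).** Define a polynomial $q_l$ of degree less than $l$ by
$$1-xq_l(x)=T_l\Big(\frac{\kappa+1-2x}{\kappa-1}\Big)\Big/T_l(c).$$
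Put $P_l(A)=q_l(Z_A\Sigma)Z_A\gamma$, which has degree at most $l$. The eigenvalues of $\Sigma_{AA}$ lie in $[1,\kappa]$, and $\beta_A$ is a projection of $\beta^*$ in the norm $\|\cdot\|_\Sigma$. Therefore
$$\|\beta_A-P_l(A)\|_\Sigma\le\|\beta^*\|_\Sigma/T_l(c)\le2\rho^l\|\beta^*\|_\Sigma. \tag{A.1}$$
Apply Lemma A.2 with $r=\rho+(1-\rho)/(m+1)$. Since $\log\eta(\cdot)$ is locally Lipschitz on $(0,1)$, we have $\eta(r)^m\le C\eta^m$. This gives $R\{\beta(w)\}\le Cm^2\eta^{2m}$. ∎

**Proof of (b).** Let source 0 be the intercept alone, and write $t_j=j/J$.

*Step 1: one distribution that is hard for all weights.* Let $N$ be a multiple of $J$, and split the coordinates of $\mathbb R^N$ into $J$ equal groups. Draw $y$ from
$$\nu=\tfrac12\mathrm{Unif}[-1,1]+\tfrac12\delta_1.$$
Given $y$, let $Q$ be a uniformly random orthogonal projection of rank $\lfloor N(1-y)/2\rfloor$, and put $S=I+(\kappa-1)Q$. Let $G_A$ be $(S_{AA})^{-1}$ padded with zeros, and define
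$$F_S(w)=N^{-1}\Big\|\sum_{|A|\le m}w_AG_A-S^{-1}\Big\|_F^2.$$
This is a quadratic polynomial in $w$ with bounded random coefficients. The mean of a bounded random vector lies in the convex hull of its range. Hence there are finitely many realizations $S_i$ and probabilities $\pi_i$ such that $EF_S(w)=\sum_i\pi_iF_{S_i}(w)$ for all $w$.

Let $\Sigma$ be block diagonal, with $N$ copies of each $S_i$. On the $l$th copy of $S_i$, let $\gamma$ equal $(\pi_i/N)^{1/2}$ times the $l$th coordinate vector. Source $j$ consists of the $j$th group of coordinates from every copy. Then $\|\sum_Aw_A\beta_A-\beta^*\|^2=EF_S(w)$. Also $\Sigma\succeq I$ and $\|\beta^*\|_\Sigma^2\le\|\gamma\|^2=1$, so the relative loss is at least $EF_S(w)$.

By rotational invariance, $N^{-1}E(\mathrm{tr}\,G_A\mid y)$ depends on $A$ only through $t=|A|/J$. Call it $\tau_N(t,y)$, and put $W_j=\sum_{|A|=j}w_A$. The inequality $N^{-1}\|M\|_F^2\ge(N^{-1}\mathrm{tr}\,M)^2$ and Jensen's inequality yield
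$$\mathcal E_{\rm ML}\ge\inf_W\Big\|\sum_{j=1}^mW_j\tau_N(t_j,\cdot)-\tau_N(1,\cdot)\Big\|^2_{L^2(\nu)}. \tag{A.2}$$

*Step 2: the limit as $N\to\infty$.* We use the following result (Wachter, 1980; see also Collins, 2005). Let $Z$ be a fixed projection and $Q$ a uniformly random projection in dimension $N$, whose ranks divided by $N$ tend to $t$ and $v$. Then the mean spectral distribution of $ZQZ$ converges weakly. Apart from atoms at 0 and 1, the limit has density
$$\frac{\sqrt{(\xi_+-\xi)(\xi-\xi_-)}}{2\pi\xi(1-\xi)}\quad\text{on }[\xi_-,\xi_+],\qquad \xi_\pm=t+v-2tv\pm2\sqrt{t(1-t)v(1-v)}.$$

Sum the identity
$$\frac1{1+(\kappa-1)\xi}=1-\frac{\kappa-1}{\kappa}\xi-\frac{(\kappa-1)^2}{\kappa}\cdot\frac{\xi(1-\xi)}{1+(\kappa-1)\xi}$$
over the eigenvalues of $Q_{AA}$. The first two terms are computed from $N^{-1}E(\mathrm{tr}\,Q_{AA}\mid y)\to tv$, with $v=(1-y)/2$. The last term vanishes at both atoms. Substituting $\xi=(\xi_++\xi_-)/2-(\xi_+-\xi_-)\cos\varphi/2$ in its integral shows that $\tau_N$ converges to
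$$\tau(t,y)=t\Big\{1-\frac{(\kappa-1)(1-y)}{2\kappa}\Big\}-\frac{\kappa-1}{2\kappa}\,t(1-t)(1-y^2)\,\Gamma(1-2t,y), \tag{A.3}$$
where
$$\Gamma(x,y)=\frac2\pi\int_0^\pi\frac{\sin^2\varphi\,d\varphi}{c-xy-\sqrt{(1-x^2)(1-y^2)}\cos\varphi}.$$
Since $0\le\tau_N\le1$, the convergence also holds in $L^2(\nu)$.

*Step 3: diagonalizing the kernel.* Let $U_l$ be the Gegenbauer polynomial of degree $l$ and index $3/2$, normalized by $U_l(1)=1$. These polynomials are orthogonal for the weight $1-u^2$ on $[-1,1]$, where they satisfy $|U_l|\le1$. We use three standard formulas (Olver et al., 2010, Chapter 18):
$$\int_{-1}^1U_l(u)^2(1-u^2)\,du=\frac8{(l+1)(l+2)(2l+3)},$$
$$(1-u^2)U_l(u)=\frac{(-1)^l}{2^l(l+1)!}\frac{d^l}{du^l}(1-u^2)^{l+1},$$
$$U_l(x)U_l(y)=\frac2\pi\int_0^\pi U_l\Big(xy+\sqrt{(1-x^2)(1-y^2)}\cos\varphi\Big)\sin^2\varphi\,d\varphi.$$

Expand $1/(c-u)$ in the $U_l$. The series converges uniformly, because the function is analytic near $[-1,1]$. The third formula then gives
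$$\int_{-1}^1\Gamma(x,y)U_l(y)(1-y^2)\,dy=d_lU_l(x),\qquad d_l=\int_{-1}^1\frac{U_l(u)(1-u^2)}{c-u}\,du. \tag{A.4}$$
The second formula and $l$ integrations by parts give
$$d_l=\frac2{l+1}\int_{-1}^1\Big\{\frac{1-u^2}{2(c-u)}\Big\}^{l+1}du\ \ge\ \frac{\rho^l}{C(l+1)^2}. \tag{A.5}$$
For the inequality, note that $c=(\rho+\rho^{-1})/2$, so the smooth function in braces equals $\rho$ at $u=\rho$. It suffices to integrate over an interval of length $1/\{C(l+1)\}$ around that point.

*Step 4: representing analytic functions.* Put $r=\rho m/(m+1)\in[\rho/2,\rho)$. Let $f$ be holomorphic near the closure of $\Omega_r$ and real on $[0,1]$, with $f(0)=0$ and $|f|\le1$ on $\Omega_r$. We claim that there is a linear functional $\Lambda$ on $L^2(\nu)$ such that
$$\Lambda\{\tau(t,\cdot)\}=f(t)\quad(0\le t\le1),\qquad\|\Lambda\|\le Cm^{9/2}. \tag{A.6}$$

Write $f(t)=f(1)t+t(1-t)V(t)$. The boundary of $\Omega_r$ stays a fixed distance from 0 and 1, so $|V|\le C$ on $\Omega_r$ by the maximum principle. Expand $V(t)=\sum_lV_lU_l(1-2t)$. Orthogonality, (B2) and the norm formula give $|V_l|\le C(l+1)^{3/2}r^l$. Define
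$$H=-\frac{2\kappa}{\kappa-1}\sum_{l\ge0}\frac{V_l}{d_l}U_l.$$
By (A.5),
$$\|H\|_\infty\le C\sum_{l\ge0}(l+1)^{7/2}\Big(\frac m{m+1}\Big)^l\le Cm^{9/2}.$$
By (A.3) and (A.4),
$$\int_{-1}^1H(y)\tau(t,y)\,dy=h_0t+t(1-t)V(t)$$
for a constant $h_0$ with $|h_0|\le2\|H\|_\infty$. Since $\tau(t,1)=t$ and $\nu$ has an atom at 1, the functional
$$\Lambda(\chi)=\int_{-1}^1H(y)\chi(y)\,dy+\{f(1)-h_0\}\chi(1)$$
satisfies (A.6).

*Step 5: conclusion.* Applying (A.6) to scaled Lagrange polynomials for the nodes $t_0,\dots,t_m$ shows that $\tau(t_1,\cdot),\dots,\tau(t_m,\cdot)$ are linearly independent. The infimum in (A.2) therefore converges, as $N\to\infty$, to the same infimum for $\tau$. Now take
$$f(t)=\prod_{j=0}^m\frac{\psi_r(t)-\psi_r(t_j)}{1-\psi_r(t_j)\psi_r(t)}.$$
This function is bounded by 1 on $\Omega_r$ and vanishes at $t_0,\dots,t_m$. So $\Lambda$ maps $\sum_jW_j\tau(t_j,\cdot)-\tau(1,\cdot)$ to $-f(1)$ for every $W$. It follows that $\mathcal E_{\rm ML}\ge f(1)^2/(Cm^9)$.

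By (2), $0\le\psi_r(t_j)\le Cj/J$. For $J\ge Cm^2$ this gives
$$f(1)\ge\prod_{j=0}^m\{\eta(r)-Cj/J\}\ge\tfrac12\eta(r)^{m+1}\ge\eta^m/C,$$
where the last step uses $|r-\rho|\le1/m$. ∎

### A.5. Proof of Theorem 3.4

*Upper bound.* The function $P_m$ in (A.1) has degree at most $m$, so its average (1) is a polynomial of degree at most $m$ in $t$. Summing the coefficients of this polynomial gives
$$P_m(D)=\sum_{|A|\le m}v_AP_m(A),$$
where $v_A$ is given by (4) with every $a_j$ replaced by 1. By (A.1), $R\{P_m(D)\}\le T_m(c)^{-2}$.

The functions $x\mapsto1/(x+\lambda)$, $\lambda>0$, span a dense subspace of $C[1,\kappa]$. Indeed, a measure that annihilates them has all moments zero, as we see by expanding at $\lambda=\infty$. Choose $\sum_iu_i/(x+\lambda_i)$ uniformly within $\varepsilon$ of $q_m(x)$ on $[1,\kappa]$. Then
$$\Big\|\sum_iu_i\beta_{A,\lambda_i}-P_m(A)\Big\|_\Sigma\le\varepsilon\kappa\|\beta^*\|_\Sigma$$
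for every $A$ and every $P$. So the weights $v_Au_i$ approach the bound as $\varepsilon\to0$.

*Lower bound.* Let $x_0<\dots<x_m$ be the points of $[1,\kappa]$ at which $T_m\{(\kappa+1-2x)/(\kappa-1)\}$ takes the values $(-1)^i$. Let $\ell_i$ be their Lagrange polynomials, and put $\pi_i=|\ell_i(0)|=(-1)^i\ell_i(0)$. Interpolation at 0 gives $\sum_i\pi_i=T_m(c)$.

Take $\Sigma=\mathrm{diag}(x_i)$ and $\gamma_i=(\pi_ix_i)^{1/2}$. For a polynomial $q$ of degree less than $m$, put $f(x)=1-xq(x)$. Then $\sum_i\ell_i(0)f(x_i)=f(0)=1$, and the Cauchy–Schwarz inequality gives
$$R\{q(\Sigma)\gamma\}=\frac{\sum_i\pi_if(x_i)^2}{\sum_i\pi_i}\ge T_m(c)^{-2}. \tag{A.7}$$

Change to the orthonormal basis obtained by applying the Gram–Schmidt process to $\gamma,\Sigma\gamma,\dots,\Sigma^m\gamma$. In this basis $\Sigma$ is tridiagonal and $\gamma$ is supported on the first coordinate. The vectors $q(\Sigma)\gamma$ are exactly those whose last coordinate is zero.

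Some set of $m+1$ sources is unavailable. Place one of these $m+1$ covariates in each of its sources, and let every other source in $D$ be an independent standard normal covariate with coefficient zero. Take the covariates to be centered normal and the model to be correct. Every available candidate omits one of the $m+1$ covariates. The last of them is then either absent or cut off from the first in the tridiagonal matrix. Its coefficient is therefore zero for every $\lambda$, and (A.7) bounds the loss of every weighted average.

Finally, let $P'$ be obtained from this distribution $P$ by changing the sign of that last covariate, and let $F$ be the corresponding sign change of coefficients. The available fits are the same under $P$ and $P'$, so any function of them returns the same vector $\beta$ under both. By convexity,
$$\max\{R_P(\beta),R_{P'}(\beta)\}\ge\tfrac12\{R_P(\beta)+R_P(F\beta)\}\ge R_P\{(\beta+F\beta)/2\}\ge T_m(c)^{-2}.$$
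The last step uses (A.7), since coefficients on the independent covariates only add to the loss. ∎

### A.6. Proof of Proposition 3.5

For simplex weights, take scalar sources with $\Sigma=I$ and $\gamma=J^{-1/2}\mathbf 1$. Each candidate has inner product at most $m/J$ with the unit vector $\beta^*=\gamma$. The same holds for every convex combination, so $R\ge(1-m/J)^2$.

For nonnegative weights, give each source two covariates. The first covariates have covariance $I$, the second have covariance $I+(\kappa-1)\mathbf 1\mathbf 1^T/J$, and the two sets are uncorrelated. Let all entries of $\gamma$ equal $J^{-1/2}$, so that $\|\beta^*\|_\Sigma^2=1+1/\kappa$.

For a coefficient vector $\beta$, let $U$ and $V$ be $J^{-1/2}$ times the sums of its first and second coefficients. Then
$$\|\beta-\beta^*\|_\Sigma^2\ge(U-1)^2+\kappa(V-1/\kappa)^2.$$
On each source in $A$, the two coefficients of $\beta_{A,\lambda}$ are $J^{-1/2}/(1+\lambda)$ and $J^{-1/2}/\{1+\lambda+(\kappa-1)|A|/J\}$. So every nonnegative combination satisfies $V\ge\vartheta U$, where $\vartheta=\{1+(\kappa-1)m/J\}^{-1}\ge1/\kappa$. Equivalently,
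$$\vartheta-1/\kappa\le\vartheta(1-U)+(V-1/\kappa).$$
The Cauchy–Schwarz inequality gives
$$R\ge\frac{(\vartheta-1/\kappa)^2}{(\vartheta^2+1/\kappa)(1+1/\kappa)},$$
which tends to $c^{-2}$ as $J\to\infty$. ∎

### A.7. Proof of Theorem 3.6

We first construct $\mu$. Let $f$ be bounded and holomorphic on $\Omega_r$, and put $M_1=\sup_{[0,\alpha]}|f|$ and $M_2=\sup_{\Omega_r}|f|$. The two-constants theorem (Ransford, 1995, Section 4.3) states that $|f(1)|\le M_1^\omega M_2^{1-\omega}$. Hence
$$|f(1)|\le(\epsilon^{\omega-1}M_1)^\omega(\epsilon^\omega M_2)^{1-\omega}\le\epsilon^{\omega-1}M_1+\epsilon^\omega M_2.$$

Give $C[0,\alpha]\oplus H^\infty(\Omega_r)$ the norm $\epsilon^{\omega-1}\|f_1\|_\infty+\epsilon^\omega\|f_2\|_\infty$. The functional $(f|_{[0,\alpha]},f)\mapsto f(1)$ has norm at most one, and the Hahn–Banach theorem extends it to the whole space. The first component of the extension is a measure of total variation at most $\epsilon^{\omega-1}$, and the second component has norm at most $\epsilon^\omega$. The real part of that measure satisfies (6).

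Given $t_k$, each source belongs to $A_k$ independently with probability $t_k$. So the vectors $\xi_k=\|\mu\|\sigma_k(\beta_{A_k}-\beta_\emptyset)$ are independent and identically distributed, with
$$E\xi_k=\int\{g(t)-g(0)\}\,d\mu(t),\qquad\|\xi_k\|\le2C_0\epsilon^{\omega-1}.$$
Section A.3 and Lemma A.2 give $\sup_{\Omega_r}\|g-g(0)\|\le C$. Applying (6) to $u^T\{g-g(0)\}$ for real unit vectors $u$ yields
$$\|\beta_\emptyset+E\xi_1-\beta^*\|\le C\epsilon^\omega.$$

The average of the $\xi_k$ differs from its mean by $O_p(\epsilon^{\omega-1}K^{-1/2})$. Replacing the $\beta_A$ by the $\hat\beta_A$ adds an error of $O_p(\epsilon^{\omega-1}\delta_n)$. Since $\epsilon=K^{-1/2}+\delta_n$, the total error is $O_p(\epsilon^\omega)$. The KL bound follows from the quadratic bound on $L$ near $\beta^*$. ∎
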